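\documentclass[letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\half}{{\textstyle\frac12}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\RX}{\,]{-}\infty,+\infty]}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Weak subdifferentials and $r_L$--density\\ without the duality mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Simons and Wang proved that every weak subdifferential of a proper lower semicontinuous function with insignificant downside has a stably $r_L$--dense graph. We give a short proof of their theorem. A single subgradient inequality, minimized over a ball, yields both the density and its stability. The proof uses no Br\o ndsted--Rockafellar lemma and no duality mapping, and it never computes a subdifferential.
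\end{abstract}

\section{Introduction}

Our aim is to simplify the proof of the main theorem of Simons and Wang \cite[Theorem~3.2]{SW}, which extends to nonconvex functions a strong form of Rockafellar's theorem on the maximal monotonicity of subdifferentials.

Throughout, $E$ is a real Banach space, $E^*$ is its dual, and $j:=\half\|\cdot\|^2$. For $(x,x^*)\in E\times E^*$, put
$$r_L(x,x^*):=\half\|x\|^2+\half\|x^*\|^2+\scal{x}{x^*}.$$
Since $\scal{x}{x^*}\ge-\|x\|\|x^*\|$, we have
\begin{equation}\label{LOWER}
r_L(x,x^*)\ge\half\big(\|x^*\|-\|x\|\big)^2.
\end{equation}

\begin{definition}[{\cite[Definition~1.1]{SW}}]
A set $A\subseteq E\times E^*$ is \emph{stably $r_L$--dense} if to each $(y,y^*)\in E\times E^*$ there corresponds $M\ge0$ with
$$\inf\big\{r_L(s-y,s^*-y^*)\ \big|\ (s,s^*)\in A,\ \|s-y\|\le M,\ \|s^*-y^*\|\le M\big\}=0.$$
Without the two bounds, the property is called \emph{$r_L$--density} or \emph{quasidensity}.
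\end{definition}

Here is some background. Minimizing $f+j$ is the classical way to prove Rockafellar's theorem in a Hilbert space, and Marques Alves and Svaiter \cite{MAS} used approximate minimizers of this function to prove it in any Banach space. The proof in \cite{SW}, which follows Simons's argument for convex functions \cite{Sdens}, applies Ekeland's principle to $f+j(\cdot-y)-y^*$ and extracts a small subgradient. It then splits off an element of the duality mapping $J=\partial j$, and uses the identities satisfied by $J$ to estimate the terms of $r_L$. Simons later streamlined the convex case along the same lines \cite{Squasi}. The related arguments of Lassonde \cite{Las} and R\u{a}\c{s}canu \cite{Ras} also pass through $J$.

We apply Ekeland's principle to the same function. As in \cite[Proposition~2.1]{Las}, we treat all the convex terms as a single perturbation of $f$, and, as in \cite{Ras,Squasi}, we bound the resulting point directly by coercivity. Our contribution is to dispense with the splitting, and with the estimates that depend on it. The subgradient inequality for the whole perturbation gives at once
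$$r_L(s-y,s^*-y^*)\le\eps\big(\|s-y\|+\|s^*-y^*\|\big),$$
and the theorem follows on comparing this with \eqref{LOWER}. The only calculation involved is the standard one behind the formula for the conjugate of $j$. Simons used it in \cite[Example~8.1]{Ssurvey} to check that the zero operator is quasidense.

Section~\ref{WEAKsec} contains the definition of a weak subdifferential and the form of Ekeland's principle that we need, with its proof. The theorem is proved in Section~\ref{MAINsec}, and Section~\ref{POLsec} recovers its applications to monotonicity.

As for notation, $\dom f$ is the set on which $f\colon E\to\RX$ is finite, and $f$ is \emph{proper} if $\dom f\ne\varnothing$. The graph of a multifunction $S\colon E\rightrightarrows E^*$ is written $\gra S$.

\section{Weak subdifferentials and Ekeland's principle}\label{WEAKsec}

The symbol $\partial$ denotes the subdifferential of convex analysis. Thus, for a proper convex function $h$, $x^*\in\partial h(x)$ means that $x$ minimizes $h-x^*$ on $E$.

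\begin{definition}[{\cite[Definition~2.1]{SW}}]\label{WEAK}
Suppose that a multifunction $\partial_wf\colon E\rightrightarrows E^*$ is given for every proper lower semicontinuous $f\colon E\to\RX$. We call $\partial_w$ a \emph{weak subdifferential} if, for all such $f$ and all $x\in E$:
\begin{enumerate}
\item[(i)] if $x$ is a strict global minimizer of $f$, then $0\in\partial_wf(x)$;
\item[(ii)] if $h\colon E\to\RR$ is convex and continuous, then $\partial_w(f+h)(x)\subseteq\partial_wf(x)+\partial h(x)$.
\end{enumerate}
\end{definition}

Let $f$ and $h$ be as above. At a strict global minimizer $s$ of $f+h$, (i) and (ii) give $0\in\partial_wf(s)+\partial h(s)$. In other words,
\begin{equation}\label{RULE}
\begin{gathered}
\text{if $s$ is a strict global minimizer of $f+h$,}\\
\text{then $s$ minimizes $s^*+h$ for some $s^*\in\partial_wf(s)$.}
\end{gathered}
\end{equation}
This is the only property of $\partial_w$ that we use. It also holds for the \emph{ubiquitous} subdifferentials of the journal version of \cite{SW}, for which (ii) is required only on $\dom f$.

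Strict minimizers come from the following basic form of Ekeland's principle \cite{Eke}. We include the usual proof to keep the paper self-contained.

\begin{fact}[Ekeland]\label{EKE}
Let $g\colon E\to\RX$ be lower semicontinuous and bounded below, $u\in\dom g$ and $\eps>0$. Then some $s\in E$ with $g(s)\le g(u)$ is a strict global minimizer of $g+\eps\|\cdot-s\|$.
\end{fact}

\begin{proof}
For $x\in\dom g$, let $C(x):=\{z\in E\mid g(z)+\eps\|z-x\|\le g(x)\}$. This set is closed and contains $x$, and $C(z)\subseteq C(x)$ whenever $z\in C(x)$. Starting from $u_0:=u$, choose $u_{n+1}\in C(u_n)$ with $g(u_{n+1})\le\inf_{C(u_n)}g+2^{-n}$. Every $z\in C(u_{n+1})$ satisfies $\eps\|z-u_{n+1}\|\le g(u_{n+1})-g(z)\le2^{-n}$. Since $E$ is complete, the nested sets $C(u_n)$ therefore intersect in a single point $s$. Then $g(s)\le g(u)$ and $C(s)\subseteq\bigcap_nC(u_n)=\{s\}$, which is the assertion.
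\end{proof}

\section{The stable $r_L$--density of weak subdifferentials}\label{MAINsec}

From now on, $\partial_w$ is an arbitrary weak subdifferential.

\begin{definition}[{\cite[Definition~3.1]{SW}}]\label{DOWN}
A function $f\colon E\to\RX$ has \emph{insignificant downside} if $f\ge-a_0\|\cdot\|^2-b_0\|\cdot\|-c_0$ on $E$ for some real numbers $a_0<\half$, $b_0$ and $c_0$.
\end{definition}

\begin{theorem}[Simons--Wang]\label{MAIN}
If $f\colon E\to\RX$ is a proper lower semicontinuous function with insignificant downside, then $\gra\partial_wf$ is stably $r_L$--dense in $E\times E^*$.
\end{theorem}

\begin{proof}
Fix $(y,y^*)\in E\times E^*$ and $u\in\dom f$, and let $g:=f+j(\cdot-y)-y^*$. For all $x\in E$,
$$g(x)\ge\big(\half-a_0\big)\|x\|^2-\big(b_0+\|y\|+\|y^*\|\big)\|x\|-c_0.$$
So $g$ is bounded below, and there is $R\ge0$ such that $\|x-y\|\le R$ whenever $g(x)\le g(u)$.

Let $0<\eps\le1$. By Fact~\ref{EKE}, some $s$ with $\|s-y\|\le R$ is a strict global minimizer of $f+h$, where $h:=j(\cdot-y)-y^*+\eps\|\cdot-s\|$. By \eqref{RULE}, $s$ minimizes $s^*+h$ for some $s^*\in\partial_wf(s)$. Write
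$$p:=s-y,\qquad p^*:=s^*-y^*,\qquad \sigma:=\|p\|+\|p^*\|.$$
Comparing the values of $s^*+h$ at $s=y+p$ and at $y+z$, we obtain
\begin{equation}\label{TEST}
j(p)+\scal{p}{p^*}\le j(z)+\scal{z}{p^*}+\eps\|z-p\|\qquad(z\in E).
\end{equation}
On the ball $\|z\|\le\|p^*\|$, we have $j(z)\le\half\|p^*\|^2$ and $\|z-p\|\le\sigma$, while the infimum of $\scal{z}{p^*}$ is $-\|p^*\|^2$. Hence \eqref{TEST} gives
\begin{equation}\label{KEY}
r_L(p,p^*)\le\eps\sigma.
\end{equation}
On the other hand, \eqref{LOWER} gives $r_L(p,p^*)\ge\half(\sigma-2\|p\|)^2\ge\half\sigma^2-2R\sigma$. Therefore $\sigma\le M:=4R+2$, and so
$$\|s-y\|\le M,\qquad\|s^*-y^*\|\le M,\qquad 0\le r_L(s-y,s^*-y^*)\le\eps M.$$
Since $M$ does not depend on $\eps$, the theorem is proved.
\end{proof}

\begin{remark}
Definition~\ref{DOWN} was used only in the first paragraph of the proof. It can be replaced by the weaker assumption that $f+j(\cdot-y)-y^*$ is bounded below for every $(y,y^*)\in E\times E^*$. Indeed, $g-z^*$ is then bounded below for each $z^*\in E^*$. So each $z^*$ is bounded above on $\{x\mid g(x)\le g(u)\}$, and this set is bounded by the uniform boundedness principle. For example, if $E\ne\{0\}$, then $f:=\|\cdot\|^{3/2}-j$ satisfies the weaker assumption but does not have insignificant downside.
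\end{remark}

\section{Monotone polars and Rockafellar's theorem}\label{POLsec}

The \emph{monotone polar} $A^\mu$ of $A\subseteq E\times E^*$ consists of the pairs $(y,y^*)$ such that $\scal{s-y}{s^*-y^*}\ge0$ for every $(s,s^*)\in A$. The first deduction below is that of \cite[Lemma~5.1 and Theorem~5.4]{SW}.

\begin{corollary}\label{POLAR}
For $f$ as in Theorem~\ref{MAIN}, $(\gra\partial_wf)^\mu$ lies in the norm closure of $\gra\partial_wf$.
\end{corollary}

\begin{proof}
If $(y,y^*)\in(\gra\partial_wf)^\mu$ and $(s,s^*)\in\gra\partial_wf$, then
$$\half\|s-y\|^2+\half\|s^*-y^*\|^2\le r_L(s-y,s^*-y^*).$$
By Theorem~\ref{MAIN}, the right side can be made arbitrarily small.
\end{proof}

\begin{corollary}[Rockafellar \cite{Rock70}]
If $f\colon E\to\RX$ is proper, convex and lower semicontinuous, then $\partial f$ is maximally monotone, that is, $(\gra\partial f)^\mu=\gra\partial f$.
\end{corollary}

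\begin{proof}
Since $f$ has a continuous affine minorant, it has insignificant downside. The sum formula $\partial(f+h)=\partial f+\partial h$, valid for continuous convex $h\colon E\to\RR$ \cite[Theorem~3]{Rock66}, shows that \eqref{RULE} holds with $\partial f$ in place of $\partial_wf$. The proofs of Theorem~\ref{MAIN} and Corollary~\ref{POLAR} use \eqref{RULE} only for the given $f$, so they apply to $\partial f$. As $\gra\partial f$ is norm closed, $(\gra\partial f)^\mu\subseteq\gra\partial f$. The reverse inclusion is the monotonicity of $\partial f$.
\end{proof}

\end{document}
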